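\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title[Sharp KKT conditions with few scenarios]{Sharp KKT conditions with few scenarios for approximate Pareto solutions in robust interval-valued multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate Pareto solutions, approximate KKT conditions, sparse multipliers, interval-valued optimization, robust nonsmooth optimization.}
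\subjclass{90C29, 90C46, 90C34, 49J52}

\begin{document}

\begin{abstract}
We consider the robust counterpart of a nonsmooth interval-valued multiobjective problem in $\R^n$. Quan, An and Tuyen proved that it has an almost regular $\cE$-Pareto solution satisfying an approximate Karush--Kuhn--Tucker (KKT) condition. They assume compact uncertainty sets, a closedness property of the constraint subdifferentials, and a lower bound for the sum of the objectives on the whole ground set. We obtain such a solution for arbitrary uncertainty sets, without the closedness property, and with a lower bound on the feasible set only. We also determine how accurately the KKT condition can be met with $r<n$ scenarios. If the constraints are $K$-Lipschitz and relaxing them by $\delta$ lowers the scalarized optimal value by $\Lambda\delta$, then, up to an arbitrarily small error, the multipliers sum to at most $\Lambda$ and the residual is at most
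$K\Lambda\big/\big(1+\sqrt{r(n-1)/(n-r)}\big)$.
Both bounds are best possible, the second for every $n$ and $r$. Finally, when the tolerances are positive and the objectives may carry positive weights, we give a necessary and sufficient condition for existence.
\end{abstract}

\maketitle

\section{Introduction}

In robust optimization a decision must satisfy the constraints for every value of an uncertain parameter, that is, in every scenario \cite{BEN}. The resulting problem usually has infinitely many constraints. Its optimality conditions are often written with convex hulls of subdifferentials over all worst-case scenarios, under compactness and closedness assumptions \cite{Chuong}. For arbitrary families of constraints, Mordukhovich and Nghia \cite{MN} and P\'erez-Aros \cite{PA} estimate the subdifferential of the supremum by subgradients of nearly active functions at nearby points.

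\medskip

Approximate solutions are useful when a minimum is not attained or a constraint qualification fails. Loridan \cite{Loridan} combined penalization with Ekeland's principle to find slightly infeasible, nearly optimal points that satisfy the Karush--Kuhn--Tucker (KKT) conditions up to a given precision; see \cite{SSN} for infinitely many constraints. The sequential optimality conditions of \cite{AHM,KM} are closely related. They hold near a given local minimizer.

\medskip

For interval-valued objectives, KKT conditions and approximate solutions are studied in \cite{HTT,Wu,ZLH}, among other works. Our starting point is the existence theorem of Quan, An and Tuyen \cite[Theorem~3.2]{QAT}. Let $\cE$ be a vector of interval tolerances and let $\theta$ be the sum of their endpoints. Their theorem provides an almost regular $\cE$-Pareto solution whose infeasibility and KKT residual are at most $\sqrt\theta$. It assumes compact uncertainty sets, the conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ recalled in Section~\ref{sec:opt}, and a lower bound on the whole ground set $S$ for the sum $\varphi$ of the endpoint functions. It does not estimate the multipliers, or the accuracy that can be reached with a few scenarios.

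\medskip

Our main result, Theorem~\ref{thm:main}, weakens these hypotheses and gives both estimates in optimal form. The uncertainty sets are arbitrary, $(\mathcal C_1)$ and $(\mathcal C_2)$ are replaced by continuity of the worst-case constraint functions, and $\varphi$ need only be bounded below on the feasible set. The infeasibility $\delta$ and the residual can be prescribed independently. Suppose, in addition, that the constraints are $K$-Lipschitz and that relaxing them by $\delta$ lowers the optimal value by $\Lambda\delta$. Then for every $\eta>0$ and every $r<n$, the KKT condition holds with at most $r$ scenarios, with multipliers of sum at most $\Lambda+\eta$, and with residual at most $c_{n,r}K\Lambda+\eta$, where
\begin{equation}\label{eq:c}
c_{n,r}:=\left(1+\sqrt{\frac{r(n-1)}{n-r}}\,\right)^{-1}\le \frac{1}{1+\sqrt r},\qquad 0\le r<n .
\end{equation}
In particular, the number of scenarios needed for a given accuracy is bounded independently of the dimension. No convexity or constraint qualification is used, and the constants cannot be improved even for affine data. If the tolerances are positive and the objectives may carry positive weights, the boundedness assumption can be weakened further, to a condition that is also necessary.

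\medskip

Several ingredients of the proofs are known. Localized penalization is used in \cite{AHM}, and the passage to finite subfamilies of constraints in \cite{PA}. The link between the slope of the value function and the penalty parameter comes from the theory of calmness \cite[Section~6.4]{Clarke}, \cite{JPT}. The reduction of the number of scenarios is of the type of Maurey's approximate Carath\'eodory theorem \cite{Pisier}; see also \cite{ABMT,BF}. For convex combinations, the optimal dimension-dependent constant is due to Tinarrage \cite{Tinarrage}. Multipliers form nonnegative combinations, which leads to the different constant \eqref{eq:c}. The closest optimization result known to us is \cite[Theorem~5.2]{KCA}. It bounds the change of the optimal value under constraint sampling in terms of a primal--dual solution and the diameter of a sublevel set. Here neither a solution nor exact multipliers need exist, and sublevel sets may be unbounded.

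\medskip

Section~\ref{sec:pre} collects the tools. The main theorem is proved in Section~\ref{sec:opt}, and the optimality of its constants in Section~\ref{sec:sharp}. Section~\ref{sec:exist} characterizes its boundedness hypothesis, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The norm on $\R^n$ is Euclidean and $\B$ is the closed unit ball. Inequalities between vectors are componentwise, and $y\lneq y'$ means that $y\le y'$ and $y\ne y'$. We write $\partial$ for the limiting subdifferential and $N(z;S)$ for the limiting normal cone. The following rules are standard; see \cite[Chapters~1 and~3]{Mor} or \cite[Chapters~9 and~10]{RW}.

\begin{proposition}\label{prop:calc}
Let $S\subset\R^n$ be closed, and let $\phi_1,\dots,\phi_k$ be Lipschitz around $z\in S$.
\begin{enumerate}[\rm(i)]
\item Each $\partial\phi_l(z)$ is nonempty, and the norms of its elements do not exceed the Lipschitz constant of $\phi_l$.
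\item If $z$ is a local minimizer of $\sum_l\phi_l$ on $S$, then $0\in\sum_l\partial\phi_l(z)+N(z;S)$.
\item Every element of $\partial(\max_l\phi_l)(z)$ belongs to $\sum_l\alpha_l\partial\phi_l(z)$ for some $\alpha_l\ge0$ that sum to $1$ and vanish when $\phi_l(z)$ is not maximal.
\item If $\Psi$ is $C^1$ near $(\phi_1(z),\dots,\phi_k(z))$ and has gradient $\mu\ge0$ at this point, then $\partial[\Psi(\phi_1,\dots,\phi_k)](z)\subset\sum_l\mu_l\partial\phi_l(z)$.
\end{enumerate}
\end{proposition}

For compact intervals $A=[a^L,a^U]$ and $B=[b^L,b^U]$ and for $s\ge0$, one has $A-sB=[a^L-sb^U,a^U-sb^L]$. We write $A\le_{LU}B$ if $a^L\le b^L$ and $a^U\le b^U$, and $A<_{LU}B$ if moreover $A\ne B$.

We need a mean-square form of the approximate Carath\'eodory theorem. Its constant is that of the regular simplex, as in the sharp theorem of \cite{Tinarrage}. The lemma is only a tool here, and we prove it to keep the paper self-contained. Let $\Sigma_k$ be the set of probability vectors in $\R^k$. Given $a_1,\dots,a_k\in\R^n$ and $\alpha\in\Sigma_k$, put
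\[
a(\alpha):=\sum_i\alpha_ia_i,\qquad
V(\alpha):=\sum_i\alpha_i\|a_i-a(\alpha)\|^2=\sum_i\alpha_i\|a_i\|^2-\|a(\alpha)\|^2 .
\]

\begin{lemma}\label{lem:var}
Let $\alpha\in\Sigma_k$ and $1\le r<k$. There is a random vector $\hat\alpha\in\Sigma_k$, taking finitely many values and having at most $r$ nonzero coordinates, such that
\[
\Ex\hat\alpha=\alpha,\qquad \Ex\|a(\hat\alpha)-a(\alpha)\|^2\le\frac{k-r}{r(k-1)}\,V(\alpha).
\]
\end{lemma}

\begin{proof}
Write $a:=a(\alpha)$, and first let $r=k-1$. If some $\alpha_i$ vanishes, take $\hat\alpha=\alpha$. So assume that all $\alpha_i$ are positive.

If the $a_i$ are affinely dependent, choose $\gamma\ne0$ with $\sum_i\gamma_i=0$ and $\sum_i\gamma_ia_i=0$. The line $\alpha+\R\gamma$ meets $\Sigma_k$ in a segment, and each endpoint has a zero coordinate. Choose one of the endpoints at random so that the mean is $\alpha$. Then $a(\hat\alpha)=a$.

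Otherwise the $a_i$ are the vertices of a simplex with $a$ in its relative interior. We work in its affine hull. Let $\nu_i$ be the outer unit normal to the facet opposite $a_i$, and let $d_i$ be the corresponding height. The $i$th barycentric coordinate has gradient $-\nu_i/d_i$. Therefore
\[
\sum_i\nu_i/d_i=0,\qquad \|a_i-a\|\ge(1-\alpha_i)d_i .
\]
Let $s_i>0$ be such that $a+s_i\nu_i$ lies on the boundary of the simplex. The $i$th coordinate of this point is $\alpha_i-s_i/d_i$, so $s_i\le\alpha_id_i$. Choose this point with probability $1/(Zd_is_i)$, where $Z:=\sum_i1/(d_is_i)$, and let $\hat\alpha$ be its vector of barycentric coordinates. The mean displacement is $Z^{-1}\sum_i\nu_i/d_i=0$, so $\Ex\hat\alpha=\alpha$. Moreover,
\[
\Ex\|a(\hat\alpha)-a\|^2=\frac1Z\sum_i\frac{s_i}{d_i}\le\frac1Z .
\]
The Cauchy--Schwarz inequality gives
\[
(k-1)^2=\Big(\sum_i(1-\alpha_i)\Big)^2\le\sum_i\alpha_i(1-\alpha_i)^2d_i^2\cdot\sum_i\frac1{\alpha_id_i^2}\le V(\alpha)Z .
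\]
This settles the case $r=k-1$.

For general $r$, observe that $\Ex\hat\alpha=\alpha$ implies
\begin{equation}\label{eq:varid}
\Ex\|a(\hat\alpha)-a\|^2=V(\alpha)-\Ex V(\hat\alpha).
\end{equation}
Apply the first case repeatedly, conditionally on the previous outcome, to pass from $l$ points to $l-1$ points for $l=k,\dots,r+1$. Each step preserves the mean. By \eqref{eq:varid}, it retains at least the fraction $1-(l-1)^{-2}$ of the expected value of $V$. Hence the final vector satisfies
\[
\Ex V(\hat\alpha)\ge V(\alpha)\prod_{l=r+1}^k\frac{l(l-2)}{(l-1)^2}=\frac{k(r-1)}{r(k-1)}\,V(\alpha),
\]
and \eqref{eq:varid} gives the assertion.
\end{proof}

We now pass to nonnegative combinations. Extend \eqref{eq:c} by setting $c_{n,n}:=0$.

\begin{lemma}\label{lem:cone}
Let $a_1,\dots,a_k\in K\B\subset\R^n$, let $\lambda\in\R^k_+$ satisfy $\sum_i\lambda_i\le M$, and let $0\le r\le n$. There is $\lambda'\in\R^k_+$ with at most $r$ nonzero coordinates such that
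\[
\sum_i\lambda_i'\le\sum_i\lambda_i,\qquad \Big\|\sum_i(\lambda_i-\lambda_i')a_i\Big\|\le c_{n,r}KM .
\]
\end{lemma}

\begin{proof}
For $r=0$ take $\lambda'=0$. Suppose that $\lambda$ has more than $n$ nonzero coordinates. Then there is $\gamma\ne0$, supported on these coordinates, with $\sum_i\gamma_ia_i=0$ and $\sum_i\gamma_i\ge0$. Replace $\lambda$ by $\lambda-s\gamma$, where $s:=\min\{\lambda_i/\gamma_i:\gamma_i>0\}$. This reduces the support, preserves $\sum_i\lambda_ia_i$, and does not increase $\sum_i\lambda_i$. Repeating the step proves the case $r=n$.

After this reduction and a rescaling, the only nontrivial case left is $1\le r<k\le n$, $K=M=1$ and $\lambda\in\Sigma_k$. Put
\[
a:=a(\lambda),\qquad A:=\|a\|^2,\qquad \beta:=\frac{n-r}{r(n-1)},\qquad B:=\beta(1-A).
\]
We have $V(\lambda)\le1-A$, and $(k-r)/(k-1)$ is nondecreasing in $k$. Thus Lemma~\ref{lem:var} provides $\hat\alpha$ with at most $r$ nonzero coordinates such that $\Ex a(\hat\alpha)=a$ and $\Ex\|a(\hat\alpha)-a\|^2\le B$. For $\tau:=A/(A+B)\in[0,1]$,
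\[
\Ex\|a-\tau a(\hat\alpha)\|^2\le(1-\tau)^2A+\tau^2B=\frac{AB}{A+B}.
\]
The right-hand side vanishes if $A\in\{0,1\}$. Otherwise, by the Cauchy--Schwarz inequality, its reciprocal satisfies
\[
\frac1A+\frac{\beta^{-1}}{1-A}\ge(1+\beta^{-1/2})^2=c_{n,r}^{-2}.
\]
Hence some realization of $\lambda':=\tau\hat\alpha$ has the required properties.
\end{proof}

\section{Approximate optimality conditions}\label{sec:opt}

Let $I:=\{1,\dots,m\}$ and $J:=\{1,\dots,p\}$, and let $S\subset\R^n$ be closed. For $i\in I$, let $f_i=[f_i^L,f_i^U]$, where $f_i^L,f_i^U\colon\R^n\to\R$ are locally Lipschitz and $f_i^L\le f_i^U$ on $S$. For $j\in J$, let $\cV_j$ be an arbitrary nonempty set and let $g_j\colon\R^n\times\cV_j\to\R$. We study the robust problem
\begin{equation}\label{RMP}\tag{RMP}
\begin{aligned}
&LU\text{-Min}\ \ (f_1(x),\dots,f_m(x))\\
&\text{subject to}\ \ x\in\Omega:=\{x\in S: g_j(x,v)\le0\ \ \forall v\in\cV_j,\ \forall j\in J\}.
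\end{aligned}
\end{equation}
We assume throughout that $\Omega\ne\emptyset$, as is implicit in \cite{QAT}, and that:
\begin{itemize}
\item[$(\mathcal A)$] every $g_j(\cdot,v)$ is locally Lipschitz, and the restriction to $S$ of $g_j(x):=\sup_{v\in\cV_j}g_j(x,v)$ is finite and continuous.
\end{itemize}

Put $\cV_j(x):=\{v\in\cV_j:g_j(x,v)=g_j(x)\}$. The setting of \cite{QAT}, which we call $(\mathcal C)$, requires each $\cV_j$ to be a compact subset of a Euclidean space, and each $\bar x\in\R^n$ to have a neighborhood $W$ with the following properties:
\begin{itemize}
\item[$(\mathcal C_1)$] $g_j(x,\cdot)$ is upper semicontinuous for $x\in W$, and the functions $g_j(\cdot,v)$, $v\in\cV_j$, have a common Lipschitz constant on $W$;
\item[$(\mathcal C_2)$] the multifunction $(x,v)\mapsto\partial_xg_j(x,v)$ on $W\times\cV_j$ is closed at $(\bar x,\bar v)$ for every $\bar v\in\cV_j(\bar x)$.
\end{itemize}
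Under $(\mathcal C)$ the functions $g_j(\cdot)$ are locally Lipschitz, so $(\mathcal A)$ holds. Moreover,
\begin{equation}\label{eq:sup}
\partial g_j(x)\subset Q_j(x):=\operatorname{co}\bigcup_{v\in\cV_j(x)}\partial_xg_j(x,v);
\end{equation}
see the proof of \cite[Theorem~3.3]{Chuong}. We use $(\mathcal C)$ only where it is explicitly mentioned.

A \emph{scenario} is a pair $t=(j,v)$ with $j\in J$ and $v\in\cV_j$. Let $T$ be the set of scenarios, and put
\[
h_t:=g_j(\cdot,v),\qquad G(x):=\max\{0,g_1(x),\dots,g_p(x)\},\qquad \Omega(\delta):=\{x\in S:G(x)\le\delta\}.
\]
Fix $\cE=(\cE_1,\dots,\cE_m)$, where $\cE_i=[\epsilon_i^L,\epsilon_i^U]$, $0\le\epsilon_i^L\le\epsilon_i^U$, and $\theta:=\sum_i(\epsilon_i^L+\epsilon_i^U)>0$. Set
\[
F:=(f_1^L,f_1^U,\dots,f_m^L,f_m^U),\qquad e:=(\epsilon_1^U,\epsilon_1^L,\dots,\epsilon_m^U,\epsilon_m^L).
\]
For $s\ge0$, the relation $F(x)\lneq F(z)-se$ says exactly that $f_i(x)\le_{LU}f_i(z)-s\cE_i$ for all $i$, with $<_{LU}$ for at least one $i$. The solution concepts of \cite{QAT} therefore take the following form.

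\begin{definition}
A point $z\in\Omega(\sqrt\theta)$ is an \emph{almost $\cE$-Pareto solution} of \eqref{RMP} if no $x\in\Omega$ satisfies $F(x)\lneq F(z)-e$. It is an \emph{almost $\cE$-quasi Pareto solution} if no $x\in\Omega$ satisfies
\begin{equation}\label{eq:quasi}
F(x)\lneq F(z)-\frac{\|x-z\|}{\sqrt\theta}\,e .
\end{equation}
A point with both properties is an \emph{almost regular $\cE$-Pareto solution}.
\end{definition}

Our KKT conditions involve only violated scenarios, and all subdifferentials are taken at the solution itself.

\begin{definition}
An \emph{$r$-scenario certificate with residual $\rho$} at $z\in S$ consists of
\begin{enumerate}[\rm(i)]
\item positive weights $\mu=(\mu_1^L,\mu_1^U,\dots,\mu_m^L,\mu_m^U)$ with $\langle\mu,e\rangle=\theta$,
\item scenarios $t_1,\dots,t_k$ with $0\le k\le r$ and $h_{t_l}(z)>0$, and multipliers $\lambda_1,\dots,\lambda_k>0$,
\end{enumerate}
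such that
\begin{equation}\label{eq:kkt}
0\in\sum_{i\in I}\big[\mu_i^L\partial f_i^L(z)+\mu_i^U\partial f_i^U(z)\big]+\sum_{l=1}^k\lambda_l\partial h_{t_l}(z)+N(z;S)+\rho\B .
\end{equation}
\end{definition}

The unit weights used in \cite{QAT} satisfy the normalization in (i). To treat them together with other weights, we use scalarizations with the translation property of Gerth and Weidner \cite{GW}.

\begin{definition}
A continuous nondecreasing function $\Psi\colon\R^{2m}\to(-\infty,+\infty]$ is \emph{admissible} if it is $C^1$ with positive partial derivatives on the open set where it is finite, and
\[
\Psi(y+se)=\Psi(y)+s\theta\qquad\forall y\in\R^{2m},\ \forall s\in\R .
\]
\end{definition}

Differentiating in $s$ gives $\langle\nabla\Psi,e\rangle=\theta$. For an admissible $\Psi$, consider the scalar problem
\begin{equation}\label{P}\tag{P}
\min\{\psi(x):=\Psi(F(x)) : x\in\Omega\},
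\end{equation}
and put $w(\delta):=\inf_{\Omega(\delta)}\psi$. If $w(0)$ is finite and $\delta>0$, define
\[
\Lambda(\delta):=\frac{w(0)-w(\delta)}{\delta}\in[0,+\infty].
\]
The sum of the coordinates is an admissible function, which we denote by $\Psi_0$. It gives $\psi=\varphi:=\sum_i(f_i^L+f_i^U)$. The next lemma extends \cite[Lemma~3.1]{QAT} from $\Psi_0$ to every admissible $\Psi$.

\begin{lemma}\label{lem:scal}
Let $z\in\Omega(\sqrt\theta)$ satisfy $\psi(z)<+\infty$ and $\psi(z)\le\psi(x)+\min\{\theta,\sqrt\theta\|x-z\|\}$ for all $x\in\Omega$. Then $z$ is an almost regular $\cE$-Pareto solution of \eqref{RMP}.
\end{lemma}

\begin{proof}
Suppose that $x\in\Omega$ and $F(x)\lneq F(z)-se$. By monotonicity, $\Psi$ is finite on the segment joining these two vectors. Since its partial derivatives are positive, $\psi(x)<\Psi(F(z)-se)=\psi(z)-s\theta$. The hypothesis excludes this for $s=1$ and for $s=\|x-z\|/\sqrt\theta$.
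\end{proof}

We first treat the scalar problem.

\begin{theorem}\label{thm:scalar}
Suppose that the optimal value $w(0)$ of \eqref{P} is finite. Let $\delta>0$ and $0<\eta<1$. Then there exist $z\in S$, an integer $k\ge0$, scenarios $t_1,\dots,t_k$ and numbers $\lambda_1,\dots,\lambda_k>0$ such that
\begin{gather}
G(z)<\delta,\qquad \psi(z)\le\psi(x)+\eta\min\{1,\|x-z\|\}\quad\forall x\in\Omega,\label{eq:s1}\\
0\in\partial\psi(z)+\sum_{l=1}^k\lambda_l\partial h_{t_l}(z)+N(z;S)+\eta\B,\label{eq:s2}\\
\sum_{l=1}^k\lambda_l\le\Lambda(\delta)+\eta,\qquad h_{t_l}(z)\ge(1-\eta)G(z)>0\quad(l=1,\dots,k).\label{eq:s3}
\end{gather}
The scenarios can be taken pairwise distinct. Under $(\mathcal C)$ one can require instead that $h_{t_l}(z)=G(z)$ for all $l$.
\end{theorem}

\begin{proof}
Choose $x_0\in\Omega$ with $\psi(x_0)<w(0)+\eta\min\{1,\delta\}$, and put $\tilde\psi:=\psi+\eta\|\cdot-x_0\|$. Then
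\begin{equation}\label{eq:far}
\tilde\psi(x)>\psi(x_0)\qquad\text{if }x\in\Omega\text{ and }\|x-x_0\|\ge1 .
\end{equation}
For $R\ge1$ consider the compact sets
\[
D:=\{x\in\Omega(\delta):\|x-x_0\|\le R\},\qquad
\Gamma:=\{x\in D:G(x)=\delta\ \text{ or }\ \|x-x_0\|=R\}.
\]

\emph{Step 1: the penalty parameter.} We find $R\ge1$ and a finite $M>0$ with $M\le\Lambda(\delta)+\eta$ such that
\begin{equation}\label{eq:bdry}
\tilde\psi+MG>\psi(x_0)\quad\text{on }\Gamma .
\end{equation}
If $\Lambda(\delta)$ is finite, take $M:=\Lambda(\delta)+\eta$ and choose $R$ with $w(\delta)+\eta R>\psi(x_0)$. This gives \eqref{eq:bdry} at the points of $\Gamma$ with $\|x-x_0\|=R$. At the points with $G(x)=\delta$, the left-hand side is at least $w(\delta)+M\delta=w(0)+\eta\delta>\psi(x_0)$.

If $\Lambda(\delta)=+\infty$, take $R:=1$. By \eqref{eq:far}, the compact set $\{x\in\Gamma:\tilde\psi(x)\le\psi(x_0)\}$ does not meet $\Omega$. On this set, $G$ is therefore bounded below by a positive constant, and $\tilde\psi$ is bounded below. Hence \eqref{eq:bdry} holds for large $M$.

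In both cases, continuity and compactness give $\sigma>0$ such that
\begin{equation}\label{eq:margin}
\tilde\psi+MG>\psi(x_0)+3M\sigma\quad\text{on }\Gamma .
\end{equation}

\emph{Step 2: the penalized problem.} By $(\mathcal A)$, the sets
\[
\{x\in D:\max\{0,h_t(x)\}>G(x)-\eta\sigma\},\qquad t\in T,
\]
form a relatively open cover of $D$. Let $T_0$ index a finite subcover, and put $H:=\max\{0,\max_{t\in T_0}h_t\}$. For the last assertion of the theorem, put $H:=G$ instead. In either case, $H$ is locally Lipschitz on $\R^n$, vanishes on $\Omega$, and satisfies $G-\eta\sigma\le H\le G$ on $D$. Define
\[
\pi(s):=M\int_0^s\min\{1,\max\{0,u/\sigma-1\}\}\,du .
\]
This function is $C^1$ and nonnegative, and it vanishes for $s\le\sigma$. It also satisfies $0\le\pi'\le M$ and $\pi(s)\ge M(s-2\sigma)$. Thus $\pi\circ H\ge MG-3M\sigma$ on $D$.

Let $z$ minimize $\Phi:=\tilde\psi+\pi\circ H$ over $D$. Then $\Phi(z)\le\Phi(x_0)=\psi(x_0)$, so \eqref{eq:margin} shows that $z\notin\Gamma$. Hence $G(z)<\delta$, and $D$ is a neighborhood of $z$ in $S$.

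For every $x\in\Omega$ we have $\tilde\psi(z)\le\Phi(z)\le\tilde\psi(x)$. This follows from minimality if $x\in D$, and from \eqref{eq:far} otherwise. The triangle inequality gives $\psi(z)\le\psi(x)+\eta\|x-z\|$. Also, $\psi(z)\le\psi(x_0)<\psi(x)+\eta$. This proves \eqref{eq:s1}.

\emph{Step 3: the multipliers.} Since $\psi(z)$ is finite, $\psi$ is Lipschitz around $z$. The point $z$ is a local minimizer of $\Phi$ on $S$, so Proposition~\ref{prop:calc} yields
\[
0\in\partial\psi(z)+\pi'(H(z))\,\partial H(z)+N(z;S)+\eta\B .
\]
If $\pi'(H(z))=0$, take $k=0$. Otherwise $G(z)\ge H(z)>\sigma$, and hence
\[
H(z)\ge G(z)-\eta\sigma\ge(1-\eta)G(z)>0 .
\]
For the first choice of $H$, Proposition~\ref{prop:calc}(iii) writes each element of $\partial H(z)$ as a convex combination of vectors $a_l\in\partial h_{t_l}(z)$, with distinct $t_l$ and $h_{t_l}(z)=H(z)$. For $H=G$, the same rule together with \eqref{eq:sup} gives such a combination, possibly with repeated scenarios. Discard the zero coefficients and multiply the others by $\pi'(H(z))\le M$. This gives \eqref{eq:s2} and \eqref{eq:s3}.
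\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Psi$ be admissible, with $w(0)$ finite. Let $0<\delta\le\sqrt\theta$ and $0<\eta<\min\{1,\theta\}$. Then \eqref{RMP} has an almost regular $\cE$-Pareto solution $z$, with $G(z)<\delta$ and $\psi(z)\le w(0)+\eta$, for which the following assertions hold.
\begin{enumerate}[\rm(i)]
\item There is an $n$-scenario certificate at $z$ with residual $\eta$.
\item Suppose that $\Lambda(\delta)<+\infty$ and that $\partial h_t(x)\subset K\B$ for all $t\in T$ and $x\in\Omega(\delta)$. Then, for every $r\in\{0,\dots,n-1\}$, there is an $r$-scenario certificate at $z$ with residual
\[
c_{n,r}K\Lambda(\delta)+\eta=\frac{K\Lambda(\delta)}{1+\sqrt{r(n-1)/(n-r)}}+\eta .
\]
\end{enumerate}
All these certificates have the weights $\mu=\nabla\Psi(F(z))$ and satisfy \eqref{eq:s3}. Their scenarios can be taken pairwise distinct. Under $(\mathcal C)$ one can require instead that $h_{t_l}(z)=G(z)$ for all $l$.

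In particular, if $\varphi$ is bounded below on $\Omega$, the conclusions hold for $\Psi=\Psi_0$, with all weights equal to $1$.
\end{theorem}

\begin{proof}
Put $\eta':=\eta/(1+K)$ under the assumptions of (ii), and $\eta':=\eta$ otherwise. Apply Theorem~\ref{thm:scalar} with $\eta'$ in place of $\eta$. Since $\eta'\le\min\{\theta,\sqrt\theta\}$, Lemma~\ref{lem:scal} and \eqref{eq:s1} show that $z$ is an almost regular $\cE$-Pareto solution with $G(z)<\delta$ and $\psi(z)\le w(0)+\eta$.

The vector $\mu:=\nabla\Psi(F(z))$ has positive coordinates, and $\langle\mu,e\rangle=\theta$. By \eqref{eq:s2} and Proposition~\ref{prop:calc}(iv), there are $a_l\in\partial h_{t_l}(z)$ with
\[
-\sum_{l=1}^k\lambda_la_l\in\sum_{i\in I}\big[\mu_i^L\partial f_i^L(z)+\mu_i^U\partial f_i^U(z)\big]+N(z;S)+\eta'\B .
\]
Replace $\lambda$ by the vector $\lambda'$ of Lemma~\ref{lem:cone} and discard the zero terms. This preserves \eqref{eq:s3} and the additional property of the scenarios. For $r=n$ the sum on the left is unchanged, which proves (i). In (ii) the new residual is at most
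\[
\eta'+c_{n,r}K(\Lambda(\delta)+\eta')\le c_{n,r}K\Lambda(\delta)+\eta. \qedhere
\]
\end{proof}

The case $\delta=\eta=\sqrt\theta$ of the next corollary contains \cite[Theorem~3.2]{QAT}, where $\varphi$ is assumed to be bounded below on $S$.

\begin{corollary}\label{cor:QAT}
Assume $(\mathcal C)$, take $\Psi=\Psi_0$, and let $\varphi$ be bounded below on $\Omega$. For all $\delta\in(0,\sqrt\theta]$ and $\eta>0$, there are an almost regular $\cE$-Pareto solution $z$ with $G(z)<\delta$ and a vector $\bar\lambda\in\R^p_+$ such that
\begin{gather}
0\in\sum_{i\in I}\big[\partial f_i^L(z)+\partial f_i^U(z)\big]+\sum_{j\in J}\bar\lambda_jQ_j(z)+N(z;S)+\eta\B,\label{eq:QAT}\\
\bar\lambda_j>0\iff g_j(z)>0,\qquad \sum_{j\in J}\bar\lambda_j\le\Lambda(\delta)+\eta .\notag
\end{gather}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with a tolerance smaller than $\min\{1,\theta,\eta/2\}$ and with $h_{t_l}(z)=G(z)$. If $t_l=(j,v)$, then $v\in\cV_j(z)$ and $g_j(z)>0$. Let $\bar\lambda_j$ be the sum of the multipliers whose scenario has first component $j$. This gives the inclusion and the bound with $\eta/2$. Some $j$ with $g_j(z)>0$ may still have $\bar\lambda_j=0$. For each of them, fix an element of $Q_j(z)$ and give it a positive multiplier. If these multipliers are small enough, the residual and the sum each grow by at most $\eta/2$.
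\end{proof}

At the precision $\sqrt\theta$ used in \cite{QAT}, we obtain the following count of scenarios.

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:main}{\rm(ii)} with $\delta=\sqrt\theta$, put
\[
\kappa:=\frac{K\,\big(w(0)-w(\sqrt\theta)\big)}{\theta}.
\]
If $0\le r\le n$ and $c_{n,r}\kappa<1$, then some almost regular $\cE$-Pareto solution has an $r$-scenario certificate with residual $\sqrt\theta$. One can always take $r=\min\{n,\lfloor(\kappa-1)^2\rfloor+1\}$.
\end{corollary}

\begin{proof}
Since $K\Lambda(\sqrt\theta)=\kappa\sqrt\theta$, the first assertion follows by taking $\eta$ small. For the stated $r$, either $r=n$ and $c_{n,r}=0$, or $c_{n,r}^{-1}\ge1+\sqrt r>\kappa$.
\end{proof}

In the next three examples $m=p=1$ and $\cE_1=[\frac12,\frac12]$. Thus $\theta=1$, and the weights of any certificate satisfy $\mu_1^L+\mu_1^U=2$.

\begin{example}
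Let $S=\R^2$, $f_1^L(x)=f_1^U(x)=x_1(1+x_2^2)$, and $g_1(x,v)=x_1^2$ with a single scenario. Then $\varphi$ vanishes on $\Omega$, but it is unbounded below on $\Omega(\delta)$ for every $\delta>0$. Corollary~\ref{cor:QAT} applies, whereas \cite[Theorem~3.2]{QAT} does not, even after $S$ is replaced by some $\Omega(\delta)$ with $\delta>0$.
\end{example}

Without $(\mathcal C_2)$, the nearly worst-case scenarios in \eqref{eq:s3} cannot be replaced by worst-case ones.

\begin{example}
Let $S=[-1,1]\times[-2,+\infty)$, $f_1^L(x)=f_1^U(x)=x_1+2x_2$, and $\cV_1=[-1,1]$. Take a compactly supported $C^1$ function $b$ on $\R$ with $0\le b(s)\le|s|$ and $b(1)=1$. Define
\[
g_1(x,v):=|v|\,b(x_1/v)-x_2\quad(v\ne0),\qquad g_1(x,0):=-x_2 .
\]
Condition $(\mathcal C_1)$ holds, $\varphi$ is bounded below on $S$, and $g_1(x)=|x_1|-x_2$ on $S$.

Let $z\in\Omega(1)$, $v\in\cV_1(z)$ and $s:=\operatorname{sign}z_1\in\{-1,0,1\}$. Then $\nabla_xg_1(z,v)=(s,-1)$. For $z_1\ne0$, this holds because $g_1(x,v)\le|x_1|-x_2$ on $\R^2$, with equality at $z$. For $z_1=0$, it follows from $b'(0)=0$. Since $z_2\ge-1$, we also have $N(z;S)\subset\R_+(s,0)$. So if only worst-case scenarios are used, the terms of \eqref{eq:kkt} other than $\rho\B$ add up to a vector
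\[
y=\big(2+s(\lambda+\nu),\,4-\lambda\big),\qquad\lambda,\nu\ge0 .
\]
If $s\ge0$, then $y_1\ge2$. If $s=-1$, then $y_2-y_1\ge2$. In both cases $\|y\|\ge\sqrt2>\sqrt\theta$. In particular, \eqref{eq:QAT} with $\eta=\sqrt\theta$ fails at every point of $\Omega(\sqrt\theta)$, although Theorem~\ref{thm:main} applies.
\end{example}

The continuity required in $(\mathcal A)$ cannot be omitted either.

\begin{example}
Let $S=[-1,1]$, $f_1^L(x)=f_1^U(x)=x$, $\cV_1=\mathbb N$ and $g_1(x,v)=\min\{2,vx^2\}$. Then $g_1(x)=2$ for $x\ne0$, so $\Omega(1)=\{0\}$. Every certificate at $0$ has residual at least $2$.
\end{example}

For convex data a certificate is also a sufficient condition, and it needs only the scenarios that it lists. The argument is the one used in \cite[Section~3]{QAT}.

\begin{proposition}
Let $S$, the components of $F$, and the functions $h_t$ be convex. Suppose that $z\in S$ has a certificate with scenarios $t_1,\dots,t_k$ and residual $\sqrt\theta$. Then no $x\in S$ with $h_{t_l}(x)\le0$ for $l=1,\dots,k$ satisfies \eqref{eq:quasi}.
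\end{proposition}

\begin{proof}
For such an $x$, the subgradient inequalities and \eqref{eq:kkt} give
\[
\langle\mu,F(x)-F(z)\rangle\ge\sum_l\lambda_l\big(h_{t_l}(z)-h_{t_l}(x)\big)-\sqrt\theta\|x-z\|\ge-\sqrt\theta\|x-z\| .
\]
The weights are positive and $\langle\mu,e\rangle=\theta$, so \eqref{eq:quasi} would give the opposite strict inequality.
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

We show that no other choice of the point, the weights or the multipliers improves the bounds of Theorem~\ref{thm:main}. The construction uses a cone over a regular simplex. Such cones appear in \cite[Section~2]{ABMT}, where they show that approximation in angle is impossible with few generators. Here the height of the cone is chosen according to $n$ and $r$.

\begin{theorem}\label{thm:sharp}
Fix $m$, $\cE$, integers $0\le r<n$, and positive numbers $K$, $\Lambda$, $\delta$. There is a problem \eqref{RMP} in $\R^n$ with one uncertain constraint, finitely many scenarios, affine functions and a polyhedral set $S$, which has the following properties.
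\begin{enumerate}[\rm(i)]
\item The function $\varphi$ is bounded on $S$, $\|\nabla h_t\|=K$ for all $t$, and $\Lambda(\delta)=\Lambda$ for $\Psi=\Psi_0$.
\item Every $r$-scenario certificate at a point of $\Omega(\delta)$ has residual at least $c_{n,r}K\Lambda$.
\end{enumerate}
Moreover, in the problem constructed for $r=0$, every certificate with residual $\rho$ at a point of $\Omega(\delta)$ satisfies $\sum_l\lambda_l\ge\Lambda-\rho/K$, whatever its number of scenarios.
\end{theorem}

\begin{proof}
Put $c:=c_{n,r}$ and fix a unit vector $u\in\R^n$. If $r=0$, then $c=1$, and we let $a_1=\dots=a_n:=Ku$. If $r\ge1$, choose unit vectors $u_1,\dots,u_n\in u^\perp$ with $\langle u_i,u_l\rangle=-1/(n-1)$ for $i\ne l$. They sum to zero. Put
\[
a_i:=K\big(\sqrt c\,u+\sqrt{1-c}\,u_i\big).
\]
In both cases $\|a_i\|=K$, the mean of the $a_i$ is $a:=K\sqrt c\,u$, and $\langle a_i,a\rangle=\|a\|^2$. Define
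\begin{gather*}
\cV_1:=\{a_1,\dots,a_n\},\qquad g_1(x,v):=\langle v,x\rangle,\qquad S:=\{x:-\delta\le\langle a,x\rangle\le2\delta\},\\
F(x):=-\frac{\Lambda}{\theta}\big(\langle a,x\rangle+\delta\big)\,e .
\end{gather*}
The coefficient of $e$ is nonpositive on $S$ and $\epsilon_i^U\ge\epsilon_i^L$, so $f_i^L\le f_i^U$ on $S$. We have $\varphi(x)=-\Lambda(\langle a,x\rangle+\delta)$.

Let $0\le s\le\delta$. Averaging the constraints gives $\langle a,x\rangle\le s$ on $\Omega(s)$, with equality at the point $sa/\|a\|^2\in\Omega(s)$. Hence $w(s)=-\Lambda(s+\delta)$, and (i) follows.

Now let $z\in\Omega(\delta)$. Since $\langle a,z\rangle<2\delta$, we have $N(z;S)\subset-\R_+a$. For all weights with $\langle\mu,e\rangle=\theta$, the first sum in \eqref{eq:kkt} equals $\{-\Lambda a\}$. After repeated scenarios are merged, a certificate at $z$ with residual $\rho$ therefore gives
\[
\rho\ge\Big\|\sum_{i=1}^n\lambda_ia_i-\Lambda'a\Big\|\qquad\text{for some }\Lambda'\ge\Lambda\text{ and }\lambda\in\R^n_+,
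\]
where $M:=\sum_i\lambda_i$ is the sum of its multipliers. In the problem for $r=0$, this reads $\rho\ge K|M-\Lambda'|\ge K(\Lambda-M)$. This proves the last assertion, and also (ii), since a $0$-scenario certificate has $M=0$.

Let $r\ge1$, and suppose that at most $r$ of the $\lambda_i$ are nonzero. Then $\sum_i\lambda_i^2\ge M^2/r$, so
\[
\Big\|\sum_i\lambda_iu_i\Big\|^2=\frac{n\sum_i\lambda_i^2-M^2}{n-1}\ge\frac{n-r}{r(n-1)}M^2=\frac{c^2}{(1-c)^2}M^2 .
\]
By orthogonality and the Cauchy--Schwarz inequality,
\[
\frac{\rho^2}{K^2}\ge c(\Lambda'-M)^2+\frac{c^2}{1-c}M^2\ge(\Lambda')^2\Big(\frac1c+\frac{1-c}{c^2}\Big)^{-1}=c^2(\Lambda')^2\ge c^2\Lambda^2. \qedhere
\]
\end{proof}

\begin{remark}
These problems satisfy $(\mathcal C)$ and all the other hypotheses of \cite[Theorem~3.2]{QAT}. Consider all problems with given $n$, $K$, $\delta\le\sqrt\theta$ and $\Lambda(\delta)=\Lambda$. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, the largest possible value of the infimum of the residuals of $r$-scenario certificates on $\Omega(\delta)$ is exactly $c_{n,r}K\Lambda$. For $n\ge2$, this is $K\Lambda/2$ with one scenario and $K\Lambda/n$ with $n-1$ scenarios. In particular, the number $n$ in Theorem~\ref{thm:main}(i) cannot be lowered. Likewise, the conclusion of Corollary~\ref{cor:count} can fail whenever $c_{n,r}\kappa>1$.

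The term $\eta$ in the residual is also needed. Take $S=\Omega=\R$ and let all endpoint functions equal $\exp x$. Then $\Lambda(\delta)=0$, but every certificate has positive residual.
\end{remark}

\section{Necessary and sufficient conditions for existence}\label{sec:exist}

It remains to decide when Theorem~\ref{thm:main} applies for some $\Psi$. Put $U:=\operatorname{cl}\big(F(\Omega)+\R_+^{2m}\big)$. In this section, $q$ indexes the coordinates of $\R^{2m}$.

\begin{theorem}\label{thm:char}
Consider the following statements.
\begin{enumerate}[\rm(a)]
\item There is an admissible $\Psi$ for which $w(0)$ is finite.
\item There is $\bar x\in\Omega$ with $F(\bar x)-e\notin U$.
\item For all $\delta,\eta>0$, there is an almost regular $\cE$-Pareto solution $z$ with $G(z)<\delta$ that has an $n$-scenario certificate with residual $\eta$.
\item Problem \eqref{RMP} has an almost $\cE$-Pareto solution.
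\item The function $\max_{i\in I}f_i^U$ is bounded below on $\Omega$.
\end{enumerate}
Then {\rm(a)}$\Leftrightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)}$\Rightarrow${\rm(e)}.

If $\epsilon_i^L>0$ for all $i$, the five statements are equivalent. In that case, if they hold, then for any $\bar x\in\Omega$ and $\sigma>0$ the point in {\rm(c)} can be chosen with $F(z)\le F(\bar x)+\sigma e$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The set $\{y:\Psi(y)\ge w(0)\}$ is closed and contains $F(\Omega)+\R^{2m}_+$, so it contains $U$. Choose $\bar x\in\Omega$ with $\psi(\bar x)<w(0)+\theta$. Then $\Psi(F(\bar x)-e)<w(0)$, and hence $F(\bar x)-e\notin U$.

(b)$\Rightarrow$(a). Since $U$ is closed, there is $b\notin U$ with $b_q>F_q(\bar x)-e_q$ for all $q$. Define
\[
\Psi(y):=\theta\log\sum_{q:\,e_q>0}\exp\frac{y_q-b_q}{e_q}+\sum_{q:\,e_q=0}\frac1{b_q-y_q}
\]
if $y_q<b_q$ for all $q$ with $e_q=0$, and $\Psi(y):=+\infty$ otherwise. This function is admissible, and $\psi(\bar x)<+\infty$. Let $x\in\Omega$ with $\psi(x)<+\infty$. Since $b\notin U$, we have $F_q(x)>b_q$ for some $q$. This $q$ must satisfy $e_q>0$, so $\psi(x)>0$. Thus $w(0)$ is finite.

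The implication (a)$\Rightarrow$(c) follows from Theorem~\ref{thm:main}(i), after $\delta$ and $\eta$ are decreased if necessary. The implication (c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(e). On $\Omega$ we have $\max_qF_q=\max_if_i^U$. If this function is unbounded below, then for every $z$ there is $x\in\Omega$ with $F_q(x)<F_q(z)-e_q$ for all $q$. This contradicts (d).

Now suppose that all $\epsilon_i^L$ are positive, so that all $e_q$ are positive, and assume (e). Put $\gamma:=\inf_\Omega\max_qF_q\in\R$. Every $y\in U$ satisfies $\max_qy_q\ge\gamma$. Hence any $\bar x\in\Omega$ with $\max_qF_q(\bar x)<\gamma+\min_qe_q$ satisfies (b).

For the last assertion, let $\bar x\in\Omega$ be arbitrary and let $\tau>0$. The function
\[
\Psi(y):=\theta\tau\log\sum_{q}\exp\frac{y_q-F_q(\bar x)}{\tau e_q}
\]
is admissible, and $\Psi(y)\ge\theta\max_q(y_q-F_q(\bar x))/e_q$. Therefore
\[
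\theta\min_q\frac{\gamma-F_q(\bar x)}{e_q}\le w(0)\le\psi(\bar x)=\theta\tau\log(2m).
\]
For small $\tau$ and $\eta$, the point of Theorem~\ref{thm:main} satisfies $\psi(z)\le w(0)+\eta\le\sigma\theta$. This gives $F(z)\le F(\bar x)+\sigma e$.
\end{proof}

Under (e) alone, linear scalarizations and unit weights are not enough.

\begin{example}
Let $S=\R$, $g_1\equiv-1$, $m=2$ and $\cE_1=\cE_2=[\frac14,\frac14]$, so that $\theta=1$. Put $f_1^L(x)=f_1^U(x)=x$ and $f_2^L(x)=f_2^U(x)=-2x-x^3$. Since $\max_if_i^U\ge0$, statement (c) holds. However, every nontrivial nonnegative combination of the objectives is a nonzero odd polynomial, and so it is unbounded below. Moreover, $|\varphi'(x)|=2+6x^2$, so no point has a certificate with unit weights and residual $\sqrt\theta$.
\end{example}

Positivity of the tolerances is needed for the implication (d)$\Rightarrow$(c).

\begin{example}
Let $S=\R$, $g_1\equiv-1$, $m=1$ and $\cE_1=[0,1]$, so that $e=(1,0)$ and $\theta=1$. Put $f_1^L(x)=2\min\{x,1\}-2$ and $f_1^U(x)=x^2/(1+x^4)$. The point $0$ is an almost $\cE$-Pareto solution, because it is the unique minimizer of $f_1^U$. There is no other, since $F(x)\to(-\infty,0)$ as $x\to-\infty$. Every certificate at $0$ has $\mu_1^L=1$, and hence residual at least $2$.
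\end{example}

\section{Conclusions}\label{sec:concl}

Almost regular $\cE$-Pareto solutions satisfying approximate KKT conditions exist for arbitrary uncertainty sets, provided that the worst-case constraint functions are continuous and an admissible scalarization has a finite infimum on the feasible set. For positive tolerances, such a scalarization exists exactly when the problem has an almost $\cE$-Pareto solution at all. The worst-case size of the multipliers is $\Lambda(\delta)$, and the worst-case residual with $r$ scenarios is $c_{n,r}K\Lambda(\delta)$. Both values are the same for nonsmooth nonconvex problems as for affine ones.

The results have two limits. When some $\epsilon_i^L$ vanish, Theorem~\ref{thm:char} characterizes the hypothesis of the main theorem, but gives only a sufficient condition for its conclusion. Also, the passage to finitely many scenarios in Theorem~\ref{thm:scalar} uses the compactness of balls, so our proof is confined to finite dimensions.

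\end{document}
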